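# The Exact Worst-Case Convergence Rate of the UCTS Uplift Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uplift models turn the data of a randomized experiment into a rule for assigning treatments. The UCTS forest of Zhao, Fang and Simchi-Levi is consistent when expected responses are Lipschitz, but its rate of convergence has not been determined. We show that with $n$ examples, node size $k$ and $B$ trees, its mean-square regret is at most $(k/n)^{\gamma_2}+B^{-1}(k/n)^{\gamma_1}+1/k$ up to logarithmic factors, with explicit exponents. We then construct one fixed data model, with $3^d+1$ treatments in dimension $d$, on which the unmodified algorithm attains this bound for all large $n$, all $k\ge C\ln n$ and all $B$. In this model, decoy treatments make the greedy criterion cut at prescribed points. Nearly the same exponents occur with ten treatments when the greedy step searches all features and the random step is rare. Without the random step, UCTS is inconsistent on the same model.

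## I. Introduction

A retailer who has tested several coupons on randomly chosen customers would like to know which coupon to send to each future customer. An uplift algorithm learns such a rule from the test. Consistency assures the retailer that the rule will eventually be nearly optimal. To plan the test, however, one must also know how quickly this happens and how much tuning can help.

The Unbiased Contextual Treatment Selection (UCTS) algorithm [1] is a forest that handles any number of treatments. Like its predecessor CTS [2], it chooses the split that most increases the estimated response under the best treatments. Its consistency rests on two safeguards, also used in [3], [4]. Each split leaves a fraction $\alpha$ of the examples on either side, and with probability $\pi$ the search is confined to one random feature. The analysis in [1] bounds the squared bias by a power of $k/n$ with exponent below $2(\pi/d)^2/\ln(1/\alpha)$. Wager and Athey [4] obtain the pointwise squared-bias exponent $(\pi/d)\ln(1-\alpha)/\ln\alpha$ for $\alpha\le0.2$. Neither argument uses the greedy criterion, so one might expect the real algorithm to do much better.

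Sharp rates are known for simpler forests. Klusowski [5], improving on Biau [6], found the rate of forests that cut a random coordinate at its midpoint. Arlot and Genuer [7] showed that trees and forests with data-independent splits can have different bias exponents. Bettinger, Portier and Saumard [8] showed that random-split trees have elongated cells when directions and positions are chosen independently. Zhang, Ji and Bradic [9] obtain faster rates by changing the algorithm.

Negative results for greedy rules concern other settings. Cattaneo, Klusowski and Yu [10] study uniform error without the balance constraint. Tan, Klusowski and Balasubramanian [11] study growing dimension. Closest in spirit to our example is that of Biau, Devroye and Lugosi [12], where an infinite pattern attracts all splits of a greedy classifier. Their regression function is discontinuous, and their splits use the true distribution.

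In this paper we determine the worst-case rate of UCTS under the assumptions of [1]. Let $p$ be the probability that a given feature is the only one searched. The exponents $\gamma_1$ and $\gamma_2$ solve
$$p\left[\alpha^{3-\gamma}+(1-\alpha)^{3-\gamma}\right]^{1/r}+(1-p)\,2^{\gamma/r}=1,\qquad r=1,2. \tag{1}$$
The upper bound uses only the two safeguards. The lower bound shows that the greedy criterion can add nothing to them. To our knowledge, these are the first matching rates for a regular random-split forest whose cuts depend on the responses.

The synthetic experiment of [1] has $d=50$, $\pi=0.05$ and $\alpha=0.1$. For these values $\gamma_2\approx4.2\times10^{-4}$. This is nine times the pointwise exponent of [4], but about ninety times smaller than the exponent achieved by one histogram per treatment.

Section II recalls the algorithm and Section III builds the data model. Section IV states the results, and Section V concludes. Proofs are in Section VI.

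### A. Notations

The features are $\mathbf X\in[0,1]^d$ with $d\ge2$, the treatment is $T\in\{1,\dots,K\}$, and the response is $Y$. Let $\mu(\mathbf x,t)=\mathbb E[Y\mid\mathbf X=\mathbf x,T=t]$. A box $\phi$ has volume $|\phi|$ and side lengths $\mathrm{diam}_j(\phi)$. The average of $\mu(\cdot,t)$ over it is $\mu(\phi,t)$.

Only $n$, $k$ and $B$ vary. Positive constants $c,C$ do not depend on them and may change between lines. We always take $n$ large. We write $a\lesssim a'$ for $a\le C(\ln n)^Ca'$.

## II. Algorithm

The fixed parameters are $\rho\in(0,1)$, $\alpha\in(0,1/2)$, $\pi\in[0,1)$, $\mathtt{mtry}\in\{1,\dots,d\}$ and $\mathtt{n\_reg}\ge0$. We write $k$ for $\mathtt{min\_split}$. Given the data, the $B$ trees are grown independently. Each draws a fraction $\rho$ of every treatment group as its approximation set $\mathcal S^A$. The other examples form its estimation set $\mathcal S^E$.

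### A. Splitting Criteria

At a node $\phi$, a fresh set $D$ of coordinates is drawn. It is a uniform singleton with probability $\pi$, and a uniform set of size $\mathtt{mtry}$ otherwise. Thus $p=\mathbb P\{D=\{j\}\}$ equals $\pi/d$ if $\mathtt{mtry}\ge2$, and $1/d$ if $\mathtt{mtry}=1$.

A split is *$\alpha$-regular* if the fractions $\hat p_l,\hat p_r$ of the node's approximation examples going to its children are at least $\alpha$. Among such splits on coordinates in $D$, UCTS maximizes the score
$$\hat p_l\max_t\hat y_t(\phi_l)+\hat p_r\max_t\hat y_t(\phi_r).$$
Suppose a child $\phi'$ has $n_t$ approximation examples of treatment $t$, with mean response $\bar y_t$. Then
$$\hat y_t(\phi')=\frac{n_t\bar y_t+\mathtt{n\_reg}\cdot\hat y_t(\phi)}{n_t+\mathtt{n\_reg}}\quad\text{if } n_t\ge k,$$
and $\hat y_t(\phi')=\hat y_t(\phi)$ otherwise. The root uses sample means. Our results hold for any way of breaking ties and of placing a threshold between consecutive sample values.

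### B. Termination and Prediction

A node is a leaf when it has fewer than $k$ approximation examples of each treatment. Leaves predict treatment-wise means of $\mathcal S^E$, falling back on the parent if a treatment is absent. The average over trees is $\mu_n(\mathbf x,t)$, and the learned rule is $h_n(\mathbf x)\in\arg\max_t\mu_n(\mathbf x,t)$.

## III. A Worst-Case Data Model

The model makes the trees cut coordinate $d$ only when forced, and then as unevenly as allowed. Other coordinates are cut in half, which uses up the sample as fast as possible. Meanwhile, the advantage of the best treatment depends on $x_d$ alone.

### A. Prescribed Cuts

Let $a_0=3\alpha^{-3}$ and $\nu_\ell=\lceil a_0\ln(\ell+a_0)\rceil$. A finite or infinite binary word is *good* if, for every $\ell\ge1$, it has no run of $\nu_\ell$ equal digits starting at position $\ell$. We use two facts.

- **(W1)** If digits are independent and take each value with probability at least $\alpha^3$, the word is good with probability at least $1/2$. Indeed, $\sum_\ell(1-\alpha^3)^{\nu_\ell-1}\le2\sum_\ell(\ell+a_0)^{-3}<1/2$.
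- **(W2)** Let $u,u'$ be good, with $u$ finite. Form $u*u'$ by inserting two digits between them, the first differing from the last digit of $u$ and the second from the first digit of $u'$. This word is good, because $\nu_\ell\ge3$ is nondecreasing.

For each coordinate $j$ define intervals $I_u=[a_u,b_u]$ as follows. Start from $I_\emptyset=[0,1]$, and cut $I_u$ into a left part $I_{u0}$ and a right part $I_{u1}$ at $c_u=a_u+\alpha_{|u|}|I_u|$. Here
$$\alpha_\ell=\tfrac12\quad(j\ne d),\qquad \alpha_\ell=\alpha+\frac{1/2-\alpha}{\ell+1}\quad(j=d).$$
Every infinite word is the expansion of a point. Let $G_j$ be the compact set of points with a good expansion. We omit $j$ when it is clear. By (W1) and (W2),
$$|G|\ge1/2,\qquad |G\cap I_u|\ge\alpha^2|I_u|/2\quad\text{for good }u. \tag{2}$$

Put $\omega_\ell=\alpha^{\nu_{\ell+2}+2}/8$ and $\theta_u=\omega_{|u|}|I_u|$. Then $\alpha\omega_\ell\le\omega_{\ell+1}\le\omega_\ell$ and $\omega_\ell\ge c(\ell+1)^{-C}$. With $\nu=\nu_{|u|+2}$, the words $u01^\nu$ and $u10^\nu$ are not good. Hence
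$$\mathrm{dist}(c_u,G)\ge8\theta_u/\alpha. \tag{3}$$
In particular, points of $G$ have unique expansions.

### B. Decoy Treatments

Give the points $0$ and $1$ different colors from $\{0,1,2\}$. Recursively, give $c_u$ the color used by neither $a_u$ nor $b_u$. Set $\kappa=1/10$ for $j=d$ and $\kappa=\alpha^2/100$ for $j\ne d$.

For each finite word $u$ and color $i$, place a symmetric tent function with slopes $\pm\kappa^{|u|+1}$ next to $c_u$. Its support is $[c_u,c_u+2\theta_u]$ if $c_u$ has color $i$, and $[c_u-2\theta_u,c_u]$ otherwise. It lies inside $I_u$ and has integral
$$m_u=\kappa^{|u|+1}\theta_u^2.$$
Let $\lambda_i^{(j)}$ be the sum of the tents of color $i$. Tents of one color and one level have disjoint supports, so this function is $\frac19$-Lipschitz. It vanishes on $G_j$ by (3).

The tents will act as losses. The coloring ensures that each half of $I_u$ has a color that escapes the tents at both of its endpoints. A cut away from $c_u$ has to pay for a tent at $c_u$.

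Fix $1\le s\le d$. Let $J=\{1\}$ if $s=1$, and $J=\{1,\dots,s-1,d\}$ otherwise. There is one *decoy* treatment for each $(i_j)\in\{0,1,2\}^J$, with response
$$Y=-\prod_{j\in J}\lambda^{(j)}_{i_j}(X_j).$$
Let treatment $1$ be any one of the decoys.

### C. The Hidden Treatment

Put $\zeta(z)=|G_d\cap[0,z]|$ and $g(z)=c_0e^{-1/\zeta(z)}$, with $g=0$ where $\zeta=0$. The constant $c_0\le1/10$ is fixed in Lemma 4. Treatment $K$ has response
$$Y=\mu(\mathbf X,1)+g(X_d)-\mathrm{dist}(X_d,G_d)+\xi/4,$$
where $\xi$ is an independent uniform sign. If $K>3^s+1$, the remaining treatments have $Y=-1$.

Call this model $P_s$. It depends only on $d$, $s$, $\alpha$ and $K\ge3^s+1$. It has $|Y|\le1$ and Lipschitz constant at most $2$. Let $J^+=J\cup\{d\}$ and
$$\mathcal G=\{\mathbf x:x_j\in G_j\text{ for all }j\in J^+\}.$$
At $\mathbf x\in\mathcal G$, choosing any treatment other than $K$ loses at least $g(x_d)$.

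## IV. Convergence Analysis

### A. Convergence Rates of Uplift Algorithms

We work under the following assumptions, which are those of [1] with a wider range of node sizes.

- The examples are i.i.d. and $\mathbf X$ is uniform. The treatment is independent of $\mathbf X$, with fixed positive probabilities.
- We have $|Y|\le C_Y$, and each $\mu(\cdot,t)$ is $C_L$-Lipschitz.
- We have $C_0\ln n\le k\le n$ for a large constant $C_0$.

Rescaling $Y$ does not affect UCTS, so $P_s$ can be made to meet any positive $C_Y$ and $C_L$.

**Definition 1.** The *mean-square regret* is $R_n=\mathbb E\{\max_t\mu(\mathbf X,t)-\mu(\mathbf X,h_n(\mathbf X))\}^2$. Consistency in [1] means $R_n\to0$.

**Definition 2.** For $0\le p\le1/2$ and $r\in\{1,2\}$, let $\gamma_r(p)$ be the root of (1) in $[0,1)$. Write $\psi(\gamma)=\alpha^{3-\gamma}+(1-\alpha)^{3-\gamma}$.

The root exists and is unique. The left side of (1) is increasing in $\gamma$, is at most $1$ at $\gamma=0$, and is at least $(2^{-1/r}+2^{1/r})/2>1$ at $\gamma=1$. For $p>0$, Jensen's inequality gives $0<\gamma_1(p)<\gamma_2(p)$. As $p\to0$,
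$$\gamma_r(p)\sim\frac{rp}{\ln2}\left\{1-[1-3\alpha(1-\alpha)]^{1/r}\right\}.$$

### B. Recursive Partitioning

Dividing $\mathcal S^A$ and $\mathcal S^E$ by treatment gives $2K$ *groups*.

**Lemma 1.** For a given tree, with probability at least $1-n^{-10}$, each group has at least $cn$ members and satisfies the following for every box $\phi$.

(a) The fraction of the group in $\phi$ is within $C(\sqrt{|\phi|\ln n/n}+\ln n/n)$ of $|\phi|$.

(b) Suppose $n|\phi|\ge C\ln n$ and the group's treatment $t$ has $|Y|\le A$ on $\phi$, where $A\ge2^{-n}$. Then its sample mean in $\phi$ is within $CA\sqrt{\ln n/(n|\phi|)}$ of $\mu(\phi,t)$.

*Proof.* See Appendix A.

Call a tree *typical* if these properties hold. By regularity, all trees have depth at most $C\ln n$, and leaves hold between $ck$ and $Kk$ approximation examples. So every leaf $L$ of a typical tree contains at least $ck$ members of each group, and
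$$ck/n\le|L|\le Ck/n. \tag{4}$$
Fix $\epsilon_n=C\sqrt{\ln n/k}$ with $C$ large. In a typical tree, leaf predictions are within $\epsilon_n/2$ of $\mu(L,t)$. Likewise $\hat y_t(\phi')$ is within $\epsilon_n/2$ of $\mu(\phi',t)$ whenever $n_t\ge k$, since regularization changes it by $O(1/k)$.

**Lemma 2.** Condition on a typical pair $(\mathcal S^A,\mathcal S^E)$, and let $L(\mathbf x)$ be the leaf containing $\mathbf x$. For every $j$ and $r\in\{1,2\}$,
$$\int\left(\mathbb E\left[\mathrm{diam}_j(L(\mathbf x))^{2/r}\right]\right)^r d\mathbf x\le C(k/n)^{\gamma_r(p)}.$$

*Proof.* See Appendix B.

### C. Splits on the Worst-Case Model

Empirical cuts are never exact, so we must prevent their errors from accumulating. Let $\delta=(\ln n)^{-\chi_0}$ for a large constant $\chi_0$.

**Definition 3.** An interval $I$ *tracks* $u$ if each of its endpoints approximates the corresponding endpoint of $I_u$ in the following sense. An endpoint $0$ or $1$ is matched exactly, and an endpoint $c_v$ is matched to within $\delta\theta_v$.

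For $I=[z^-,z^+]$ and $z\in I$, the smallest losses before and after a cut at $z$ are
$$\Lambda=\min_i\int_I\lambda_i,\qquad \Lambda(z)=\min_i\int_{z^-}^z\lambda_i+\min_i\int_z^{z^+}\lambda_i.$$

**Lemma 3.** Suppose $I_u$ meets $G$, $|u|\le C\ln n$, and $I$ tracks $u$. Then the endpoints of $I$ are within $\delta|I_u|$ of those of $I_u$, and:

(a) $m_u\le\Lambda\le2m_u$ and $\kappa\alpha^2m_u/2\le\Lambda(c_u)\le2\kappa m_u$.

(b) $\Lambda(z)\ge\Lambda(c_u)+\frac14m_u\min\{1,(z-c_u)^2/\theta_u^2\}$ for all $z\in I$.

(c) $\max_i\sup_I\lambda_i\lesssim m_u/|I_u|$.

*Proof.* See Appendix C.

Thus the best cut is exactly $c_u$, whatever small errors were made earlier. The next lemma shows that the hidden treatment looks bad on wide boxes.

**Lemma 4.** There are positive $c_0\le1/10$, $c_1\le1$ and $C_1$, depending only on $\alpha$, such that the following hold with $\Phi(w)=c_1w[\ln(e/w)]^{-C_1}$.

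(a) If $\mathbf x\in\phi$, $\phi'\subseteq\phi$ and $\mathrm{diam}_d(\phi')\ge\frac\alpha2\mathrm{diam}_d(\phi)$, then
$$\mu(\phi',K)-\mu(\phi',1)\le3g(x_d)-\Phi(\mathrm{diam}_d(\phi)).$$

(b) For $1/n\le\eta\le g(1)$, there is a good word $u^0$ with $|u^0|\le C\ln\ln n$ such that $\eta/2\le g\le\eta$ on $I_{u^0}$.

*Proof.* See Appendix D.

Fix $\mathbf x\in\mathcal G$. Call a node containing $\mathbf x$ *tracked* if, for each $j\in J$, its $j$th side tracks the first $\ell_j$ digits of $x_j$. Here $\ell_j$ counts the splits on coordinate $j$ above the node. Let $\tau_n=[C_2k+(\ln n)^{\chi_1}]/n$ for large constants $C_2$ and $\chi_1$.

**Lemma 5.** Under $P_s$, let $\phi\ni\mathbf x$ be a node of a typical tree with
$$|\phi|\ge\tau_n,\qquad\Phi(\mathrm{diam}_d(\phi))\ge3g(x_d)+\epsilon_n. \tag{5}$$
Then $\phi$ is split, and both $\phi$ and its child containing $\mathbf x$ are tracked. If $D$ meets $J\setminus\{d\}$, the split is on a coordinate in $J\setminus\{d\}$. If $D\cap J=\{d\}$, it is on coordinate $d$.

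*Proof.* See Appendix E.

It remains to count the points that end up in wide leaves. Let
$$p_s=\mathbb P\{D\cap J^+=\{d\}\mid D\cap J^+\ne\emptyset\}.$$
By symmetry $p_s\le1/2$, and clearly $p_d=p$. Put $\gamma_r^{(s)}=\gamma_r(p_s)$ for $s\ge2$, and $\gamma_r^{(1)}=-r\log_2(1-p_1)$. The *weight* of a word is $\alpha^{\#\text{zeros}}(1-\alpha)^{\#\text{ones}}$.

**Lemma 6.** For each $r\in\{1,2\}$ there are integers $0\le M,N\le C\ln n$ and a set $\mathcal W$ of good words of length $M$, with a common weight $w$, such that
$$\alpha k/n\le2^{-N}w\le k/n,\qquad|\mathcal W|\,w^3q^r\gtrsim(k/n)^{\gamma_r^{(s)}},$$
where $q=\binom{M+N}{M}p_s^M(1-p_s)^N$.

*Proof.* See Appendix F.

### D. Convergence Rate of UCTS

**Theorem 1.** Uniformly over all data models satisfying the assumptions, and all $B\ge1$,
$$R_n\le C\left[\left(\frac kn\right)^{\gamma_2(p)}+\frac1B\left(\frac kn\right)^{\gamma_1(p)}+\frac{\ln^3n}{k}\right].$$

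*Proof.* See Appendix G.

**Theorem 2.** Let $1\le s\le d$ and $K\ge3^s+1$. On the fixed model $P_s$, for all $C_0\ln n\le k\le n$ and $B\ge1$,
$$R_n\gtrsim\left(\frac kn\right)^{\gamma_2^{(s)}}+\frac1B\left(\frac kn\right)^{\gamma_1^{(s)}}+\frac1k.$$
If $p_s=0$ and $k\ge(\ln n)^{\chi_1}$, then $R_n\ge c$.

*Proof.* See Appendix H.

For $s=d$ the two bounds match. Minimizing over $k$ gives the following.

**Corollary 1.** Let $K\ge3^d+1$ and $p>0$, and write $\gamma_r=\gamma_r(p)$. Up to logarithmic factors, the best worst-case regret over all $k$ and $B$ is
$$n^{-\gamma_2/(1+\gamma_2)}.$$
Up to such factors, $n^{(\gamma_2-\gamma_1)/(1+\gamma_2)}$ trees are necessary and sufficient to attain it.

One histogram per treatment achieves $O(n^{-2/(d+2)})$, by the standard mean-square bound for Lipschitz regression [13, Ch. 4] and inequality (7) below. The rate of Corollary 1 is always slower. Indeed, $\psi(\gamma)\ge2^{\gamma-2}$ gives $\gamma_2\le-2\log_2(1-p/2)<2/d$. For $p=1/d$ and $\alpha\to1/2$, we recover the exponent of [5].

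When $\mathtt{mtry}=d$, few treatments suffice for a similar slowdown, because $p_1=p_2\le p/(1-\pi)$. The table gives rounded exponents of $1/n$ in the optimally tuned regret, for $d=50$, $\pi=0.05$ and $\alpha=0.1$.

| Result | Conditions | Exponent |
|---|---|---|
| UCTS guarantee | any $K$, $\mathtt{mtry}\ge2$ | $4.2\times10^{-4}$ |
| UCTS limit | $K\ge3^d+1$, $\mathtt{mtry}\ge2$ | $4.2\times10^{-4}$ |
| UCTS limit | $K\ge10$, $\mathtt{mtry}=d$ | $4.4\times10^{-4}$ |
| UCTS limit | $K\ge4$, $\mathtt{mtry}=d$ | $3.0\times10^{-3}$ |
| Separate histograms | any $K$ | $3.8\times10^{-2}$ |

Theorem 2 has two further consequences for [1]. First, its hypothesis $\pi>0$ cannot be dropped. With $\pi=0$, $\mathtt{mtry}=d$ and $k\ge(\ln n)^{\chi_1}$, UCTS is inconsistent on a fixed Lipschitz model with four treatments. Second, the last display in the proof of [1, Theorem 1] bounds the error of a forest by $1/B$ times that of a tree, which cannot hold for all $B$. The bound without the factor $1/B$ follows from Jensen's inequality and suffices for consistency.

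## V. Conclusion

The consistency theorem for UCTS can be strengthened to the rate of Theorem 1. Under its assumptions, no further power of $n$ can be gained, even on one fixed data model and with the best node size and number of trees.

The lower bound uses noiseless decoys, which those assumptions allow, and the exact match needs $3^d+1$ treatments. We have not determined the exact exponent for fewer treatments, or when every treatment has noise variance bounded away from zero.

## VI. Appendices

We use Bernstein's inequality and the Paley–Zygmund inequality. The latter states that for $Z\ge0$ with $0<\mathbb EZ^2<\infty$,
$$\mathbb P\{Z>\mathbb EZ/2\}\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}. \tag{6}$$

### A. Proof of Lemma 1

The groups have size at least $cn$ except with exponentially small probability. Given the treatments and the index sets, each group is an i.i.d. sample.

Take a box $\phi$ with corners on the grid of mesh $1/n$, and a power of two $A\in[2^{-n},2C_Y]$. The variables $\mathbb I\{\mathbf X\in\phi\}$ and $A^{-1}Y^\pm\mathbb I\{|Y|\le A,\mathbf X\in\phi\}$ lie in $[0,1]$ and have variance at most $|\phi|$. There are polynomially many of them. By Bernstein's inequality and a union bound, all their sample means are within $C(\sqrt{|\phi|\ln n/n}+\ln n/n)$ of their expectations, with the required probability.

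Any box lies between two grid boxes, the inner one possibly empty, whose volumes differ by at most $2d/n$. By monotonicity the bound extends to all boxes. This gives (a), and taking ratios gives (b). ∎

### B. Proof of Lemma 2

This proof uses $k\ge\ln^3n$ at one point, so we first treat that case. Let $\gamma=\gamma_r(p)$. Conditionally on the history leading to a node $\phi$, put
$$V(\phi)=\left\|\mathbb E\left[\mathrm{diam}_j(L(\cdot))^{2/r}\right]\right\|_{L^r(\phi)},\qquad Q(\phi)=\mathrm{diam}_j(\phi)^2|\phi|^{1-\gamma}.$$
At a leaf, (4) gives $V(\phi)^r\le(Ck/n)^\gamma Q(\phi)$. At an internal node, Minkowski's inequality gives
$$V(\phi)\le\mathbb E\left[\left(V(\phi_l)^r+V(\phi_r)^r\right)^{1/r}\right],$$
where the expectation is over the split.

Let $u=|\phi_l|/|\phi|$ and $e(\phi)=C\sqrt{\ln n/\#\phi}$, where $\#\phi$ counts approximation examples. By Lemma 1(a), $u$ is within $e(\phi)$ of $[\alpha,1-\alpha]$. Consider the ratio $[Q(\phi_l)+Q(\phi_r)]/Q(\phi)$.

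- For a split on $j$, it is $u^{3-\gamma}+(1-u)^{3-\gamma}\le(1+Ce(\phi))\psi(\gamma)$, by convexity.
- For any other split, it is $u^{1-\gamma}+(1-u)^{1-\gamma}\le2^\gamma$, by concavity.

The first case has probability at least $p$, and $\psi(\gamma)\le1\le2^\gamma$. Hence (1) implies
$$\mathbb E\left[\left(Q(\phi_l)+Q(\phi_r)\right)^{1/r}\right]\le\left[(1+Ce(\phi))\,Q(\phi)\right]^{1/r}.$$
If $k\ge\ln^3n$, then $e(\phi)\le C/\ln n$. Induction over at most $C\ln n$ levels gives $V([0,1]^d)^r\le C(k/n)^\gamma$.

For general $k\ge C_0\ln n$, note that $e$ is bounded over all nodes by a constant $\bar e$, and grows by a factor of at least $(1-\alpha)^{-1/2}$ from parent to child. For a large constant $C'$, the same induction therefore proves
$$V(\phi)^r\le\exp\{C'(\bar e-e(\phi))\}\,(Ck/n)^\gamma Q(\phi).$$
At the root this is the claim. ∎

### C. Proof of Lemma 3

*Earlier tents.* Let $v$ be a proper prefix of $u$. Let $u'$ be the longest prefix of $u$ such that $c_v$ is an endpoint of $I_{u'}$. Since $I_{u'}$ meets $G$, (3) gives $|I_{u'}|\ge8\theta_v/\alpha$, and so $|c_{u'}-c_v|\ge8\theta_v$.

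If $u'\ne u$, then $I_u$ lies beyond $c_{u'}$, and the tents of $v$ miss it. If $u'=u$, they still miss $[c_u-2\theta_u,c_u+2\theta_u]$, because $\theta_u\le\theta_v$. Thus $I_u$ meets only the tents at its endpoints, the tents of $u$, and those of descendants of $u$.

*Endpoint errors.* Let $c_v$ be an endpoint of $I_u$. We have just seen that $\theta_v\le|I_u|$, which proves the first assertion. It also gives $\theta_v/\theta_u\le1/\omega_{|u|}$ and $(1-\alpha)^{|u|-|v|}\ge\omega_{|v|}$. Hence $|u|-|v|\le C\ln\ln n$ and $m_v\lesssim m_u$, with constants independent of $\chi_0$.

Apply the argument on earlier tents to $v$. Only tents of level at least $|v|$ come within $\delta\theta_v$ of $c_v$. For each color, their sum vanishes at $c_v$ and is $2\kappa^{|v|+1}$-Lipschitz. So the part of $I\setminus I_u$ near $c_v$ contributes at most $\delta^2m_v$ to any integral. For large $\chi_0$ this is at most $\kappa m_u/4$.

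*Part (a).* Since $\omega_\ell$ is nonincreasing, the proper descendants of $u$ contribute at most $\sum_{i\ge1}\kappa^im_u\le\frac{10}9\kappa m_u$ to each color. Each descendant contributes equally to all colors, within its own half of $I_u$. Also $m_{u0}+m_{u1}\ge\kappa\alpha^2m_u/2$. The tents of $u$, $u0$ and $u1$ lie in $I$, which gives both lower bounds.

The points $a_u,c_u,b_u$ have distinct colors. The color of $c_u$ has its tent at $a_u$, if any, on the left, and its tent at $c_u$ on the right. Both lie outside $I_{u0}$. The color of $b_u$ has its tents at $a_u$ and $c_u$ on the left, and its tent at $b_u$ on the right. Using these two colors on the two halves gives $\Lambda(c_u)\le(\frac{10}9+\frac12)\kappa m_u$. Using the color of $b_u$ on all of $I$ gives $\Lambda\le m_u+2\kappa m_u$.

*Part (b).* Let $z=c_u+y\theta_u$ with $y>0$; the other case is symmetric. Let colors $i,i'$ attain the minima to the left and right of $z$. We have $\Lambda(z)\ge m_u/2\ge\Lambda(c_u)+m_u/4$ in each of these cases:

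- $y\ge1$;
- the tent of color $i$ at $c_u$ is on the left;
- $y<1$ and the tent of color $i'$ at $c_u$ is on the right.

In the remaining case, $\int_{c_u}^z\lambda_i\ge y^2m_u/2$. On $[c_u,z]$ the function $\lambda_{i'}$ consists only of deeper tents. Their sum vanishes at $c_u$ and is $\frac19\kappa^{|u|+1}$-Lipschitz, so $\int_{c_u}^z\lambda_{i'}\le y^2m_u/18$. Moving the cut to $c_u$ while keeping the colors saves at least $\frac49y^2m_u$.

*Part (c).* Let $v$ be the shortest word with $c_v$ an endpoint of $I_u$, or $v=\emptyset$ if $u=\emptyset$. On $I$, each $\lambda_i$ is $2\kappa^{|v|+1}$-Lipschitz and vanishes at $c_u$. The claim follows from $|u|-|v|\le C\ln\ln n$ and $\omega_{|u|}\gtrsim1$. ∎

### D. Proof of Lemma 4

*Part (a).* An interval of length $w'$ contains some $I_u$ with $|I_u|\ge\alpha w'/2$. To find it, take the first interval around the midpoint whose length is at most $w'/2$. Then $|u|\le C\ln(e/w')$. By (3), $\mathrm{dist}(\cdot,G_d)\ge\theta_u$ on $[c_u-\theta_u,c_u+\theta_u]$. Its average over the original interval is therefore at least
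$$2\theta_u^2/w'\ge cw'[\ln(e/w')]^{-C}.$$
Put $w=\mathrm{diam}_d(\phi)$. For suitable $c_1,C_1$, the average of $\mathrm{dist}(\cdot,G_d)$ over $\phi'$ is thus at least $2\Phi(w)$.

The function $\zeta$ is 1-Lipschitz. If $w\le\zeta(x_d)^2$, then $g\le e\,g(x_d)$ on $\phi$. Otherwise $\zeta\le2\sqrt w$ on $\phi$, so $g\le c_0e^{-1/(2\sqrt w)}\le\Phi(w)$ for small $c_0$. Subtracting the two averages proves (a).

*Part (b).* Across the interval $\{\eta/2\le g\le\eta\}$, the function $\zeta$ increases by at least $c/\ln^2n$. Choose $z\in G_d$ at which $\zeta$ takes the middle value. Then $z$ is at distance at least $c/\ln^2n$ from both ends. A prefix of its expansion of length $O(\ln\ln n)$ serves as $u^0$. ∎

### E. Proof of Lemma 5

Since $\Phi$ is increasing, all ancestors of $\phi$ satisfy (5). The root is tracked, so by induction we may assume that $\phi$ is tracked. By Lemma 1, $\phi$ is not a leaf. Moreover, each child $\phi'$ of an $\alpha$-regular split has $|\phi'|\ge\alpha|\phi|/2$ and at least $k$ approximation examples of every treatment.

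*Only decoys affect the score.* Lemma 4(a) and (5) give $\hat y_K(\phi')\le\hat y_1(\phi')$. Treatments with $Y=-1$ are dominated as well.

*Population scores.* Write $\Lambda_j$ and $\Lambda_j(z)$ for the quantities of Lemma 3 on the $j$th side of $\phi$, and put
$$\bar\Lambda=\prod_{j\in J}\frac{\Lambda_j}{\mathrm{diam}_j(\phi)}.$$
On a box, the mean loss of a decoy is a product of nonnegative one-dimensional means. Every combination of colors is available, so the minimum over decoys factorizes. With true fractions and true decoy means, a cut at $z$ on $j\in J$ therefore has score $-\bar\Lambda\,\Lambda_j(z)/\Lambda_j$. A cut on $j\notin J$ has score $-\bar\Lambda$.

By Lemma 3, the ratio $\Lambda_j(z)/\Lambda_j$ is minimized at the prescribed cut $c_u$. Its minimum is at most $\alpha^2/50$ for $j\ne d$, and lies in $[\alpha^2/40,1/5]$ for $j=d$. Missing $c_u$ by more than $\delta\theta_u$ increases it by at least $\delta^2/8$.

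*Sampling error.* By Lemma 3(a,c), decoy responses on $\phi$ are bounded in absolute value by $A=(\ln n)^C\bar\Lambda$ for a fixed $C$, and $A\ge n^{-C'}$. Lemma 1 shows that the sample fractions have error $O((\ln n)^{(1-\chi_1)/2})$. The decoy means in the children have error at most $A$ times this order.

Regularization is also negligible. By Lemma 3(a), $A$ changes by a bounded factor from a tracked node to its tracked child. Inductively, each decoy has $|\hat y_t(\phi)|\le CA$. Regularization then moves a child's mean by $O(A/(n|\phi|))$. In particular $|\hat y_t(\phi')|\le2A$, which continues the induction.

For large $\chi_1$, the empirical score of every $\alpha$-regular split is thus within $\bar\Lambda\delta^2/20$ of its population value.

*The chosen split.* The prescribed cut divides its side at the fraction $\alpha_{|u|}+O(\delta)$, and $\alpha+c/\ln n\le\alpha_{|u|}\le1/2$. It is therefore $\alpha$-regular once $\chi_0\ge2$ and $\chi_1\ge5$. The score gaps now force the stated choice of coordinate. They also force any cut on $J$ to lie within $\delta\theta_u$ of $c_u$. By (3), $x_j$ is on the same side of this cut as of $c_u$. Hence the child containing $\mathbf x$ is tracked. ∎

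### F. Proof of Lemma 6

For $s=1$, take $M=0$, $\mathcal W=\{\emptyset\}$, $w=1$ and $N=\lceil\log_2(n/k)\rceil$.

For $s\ge2$ we use a standard exponential change of measure. Let $\gamma=\gamma_r(p_s)$ and $\psi=\psi(\gamma)$. Start with an empty word and $N=0$. At each step, append a digit with probability $p_s\psi^{1/r}$, and otherwise increase $N$ by one. By (1), the second option has probability $(1-p_s)2^{\gamma/r}$. The digits are independent, and equal $0$ with probability $\alpha^{3-\gamma}/\psi\in[\alpha^3,1/2]$.

Stop as soon as $2^{-N}$ times the weight of the word is at most $k/n$. This takes at most $C\ln n$ steps, and the final value is at least $\alpha k/n$. By (W1), the word is good with probability at least $1/2$. There are $O(\ln^3n)$ possibilities for its length $M$, its weight $w$ and the counter $N$. So some triple occurs, together with a good word, with probability at least $c/\ln^3n$.

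Let $\mathcal W$ contain all good words of that length and weight. On this event, exactly $M$ of the first $M+N$ steps append a digit, and the first $M$ digits form a word in $\mathcal W$. These two events are independent, with probabilities
$$q'=q\,\psi^{M/r}2^{\gamma N/r},\qquad a'=|\mathcal W|\,w^{3-\gamma}\psi^{-M}.$$
Hence $a'q'\ge c/\ln^3n$, and
$$|\mathcal W|w^3q^r=a'(q')^r(2^{-N}w)^\gamma\ge c\,(k/n)^\gamma/\ln^6n.\qquad∎$$

### G. Proof of Theorem 1

Because $h_n$ maximizes $\mu_n$, the regret at $\mathbf x$ is at most $2\max_t|\mu_n(\mathbf x,t)-\mu(\mathbf x,t)|$. So
$$R_n\le4\sum_t\mathbb E\{\mu_n(\mathbf X,t)-\mu(\mathbf X,t)\}^2. \tag{7}$$
A typical tree errs by at most $\epsilon_n+C_L\sum_j\mathrm{diam}_j(L(\mathbf x))$. By Jensen's inequality, atypical trees contribute $O(n^{-10})$ to (7).

Fix $j$. Let $W_b$ be $\mathrm{diam}_j(L(\mathbf x))$ in tree $b$ if that tree is typical, and $0$ otherwise. Given the data $\mathcal S_n$, the $W_b$ are i.i.d. As in [5], [7], we keep the average inside the square:
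$$\mathbb E\Big(\frac1B\sum_bW_b\Big)^2\le\mathbb E\big(\mathbb E[W_1\mid\mathcal S_n]\big)^2+\frac1B\mathbb EW_1^2.$$
Conditioning further on the pair $(\mathcal S^A,\mathcal S^E)$ of the first tree can only increase the first term. Integrate over $\mathbf x$, and apply Lemma 2 with $r=2$ and $r=1$ respectively. ∎

### H. Proof of Theorem 2

Fix $\mathbf x\in\mathcal G$. Let $L_b$ be its leaf in tree $b$, and let $\Gamma_b$ be that tree's prediction for treatment $K$ minus its prediction for treatment $1$. If the average $\bar\Gamma$ is negative, the regret at $\mathbf x$ is at least $g(x_d)$.

We always have $|\Gamma_b|\le2$. For a typical tree, Lemma 4(a) gives
$$\Gamma_b\le3g(x_d)+\epsilon_n-\Phi(\mathrm{diam}_d(L_b)). \tag{8}$$
Let $\Omega$ be the event that at most a fraction $1/n$ of the trees are atypical. By Markov's inequality, $\mathbb P(\Omega)\ge1-n^{-9}$ for every $B$.

**The term $1/k$.** Let $\mathcal F_b$ record the treatments, the approximation set and auxiliary randomness of tree $b$, and which of its estimation examples fall in $L_b$. Let $E_b\in\mathcal F_b$ be the event that $|L_b|\le Ck/n$ and $L_b$ has at least $ck$ estimation examples of each treatment. This holds for typical trees. Define
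$$Z_b=[\Gamma_b-\mu(L_b,K)+\mu(L_b,1)]\,\mathbb I\{E_b\},\qquad Z=\frac1B\sum_bZ_b.$$
Given $\mathcal F_b$, the estimation examples in $L_b$ are independent, with uniform features on $L_b$. Hence $\mathbb E[Z_b\mid\mathcal F_b]=0$ and $\mathbb EZ_b^2\le C/k$. It follows that $\mathbb EZ=0$ and $\mathbb EZ^2\le C/k$.

To see that averaging cannot remove this noise, we use the geometric observation of Lin and Jeon [14]. On $E_b$, the leaf lies in
$$H=\Big\{\mathbf y\in[0,1]^d:\prod_j|y_j-x_j|\le Ck/n\Big\},\qquad|H|\lesssim k/n.$$
Let $S$ be the sum of the signs $\xi$ over all examples in $H$ with treatment $K$. The part of $S$ from the approximation set of tree $b$ is $\mathcal F_b$-measurable, so it contributes nothing to $\mathbb E[Z_bS]$. Given $\mathcal F_b$ and all features, the remaining signs are independent and uniform. On $E_b$, their coefficients in $Z_b$ sum to $1/4$. Thus $\mathbb E[Z_bS]=\mathbb P(E_b)/4$, and $\mathbb E[ZS]\ge1/5$.

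By Bernstein's inequality, $|S|\lesssim\sqrt k$ with probability at least $1-n^{-10}$. Also $|ZS|\le4n$. Therefore $\mathbb EZ^-=\frac12\mathbb E|Z|\gtrsim k^{-1/2}$. Applying (6) to $Z^-$ gives, uniformly in $\mathbf x$,
$$\mathbb P\{Z\le-8\eta\}\gtrsim1,\qquad\text{where }\eta=k^{-1/2}(\ln n)^{-C}.$$

By Lemma 4(b) and (2), the points of $\mathcal G$ with $\eta/2\le g(x_d)\le\eta$ have measure $\gtrsim1$. At such a point, Lemma 4(a) gives $\bar\Gamma\le3\eta+Z+2/n$ on $\Omega$. This is negative when $Z\le-8\eta$. Hence
$$R_n\gtrsim1/k. \tag{9}$$

**The two bias terms.** Fix $r\in\{1,2\}$ and take $M,N,\mathcal W,w,q$ from Lemma 6. For a large constant $\chi_2$, set
$$\underline w=\frac{w}{(\ln n)^{\chi_2}},\qquad f=\max\Big\{\frac q2,\frac1B\Big\},\qquad\eta=\frac{f\,\Phi(\underline w)}{10}.$$
Since $w\ge1/n$, we have $\eta\gtrsim fw$. We will prove
$$R_n\gtrsim|\mathcal W|\,w^3\max\{q^2,q/B\}. \tag{10}$$
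By Lemma 6, the cases $r=2$ and $r=1$ then give the first two terms of the theorem.

Note that $|\mathcal W|w\le1$ and $f^2\ge\frac14\max\{q^2,q/B\}$. If $\eta<\epsilon_n$, the right side of (10) is therefore $\lesssim1/k$, and (9) suffices. So assume $\eta\ge\epsilon_n$.

*Test points.* Take $u^0$ from Lemma 4(b). Let $\mathcal A$ consist of the $\mathbf x\in\mathcal G$ for which the expansion of $x_d$ begins with $u^0*u$ for some $u\in\mathcal W$. Since $\alpha_\ell-\alpha=O(1/(\ell+1))$ on coordinate $d$, the length $|I_v|$ is within a factor $(|v|+1)^C$ of the weight of $v$. Together with (2) and $|u^0|\le C\ln\ln n$, this gives $|\mathcal A|\gtrsim|\mathcal W|w$.

For $\mathbf x\in\mathcal A$, it also shows that the level-$M$ interval containing $x_d$ has a length $w_M$ with $w\lesssim w_M\lesssim w$. These constants do not depend on $\chi_2$.

*Wide leaves.* Fix $\mathbf x\in\mathcal A$. The sets $D$ drawn along its path in tree $b$ are i.i.d., and we continue the sequence independently past the leaf. Call a draw *relevant* if it meets $J^+$. Let $F_b$ be the event that exactly $M$ of the first $M+N$ relevant draws have $D\cap J^+=\{d\}$. These events are independent across trees and have probability $q$.

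Suppose the tree is typical and $F_b$ occurs. Let $\phi^*$ be the first node on the path that has volume below $\tau_n$ or follows $M+N$ relevant draws. We apply Lemma 5 inductively until $\phi^*$ is reached. Each node on the way is tracked and has had at most $M$ splits on $d$. So its $d$th side is at least $w_M/2\ge\underline w$. The second condition in (5) then holds, because $\Phi(\underline w)\ge10\eta\ge3g(x_d)+\epsilon_n$.

Consequently $\mathrm{diam}_d(\phi^*)\ge w_M/2$. Either $|\phi^*|<\tau_n$, or $\phi^*$ has had $M$ splits on $d$ and $N$ splits on $J\setminus\{d\}$, in which case $|\phi^*|\le C2^{-N}w_M$. In both cases $|\phi^*|\lesssim k/n$. By (4), for large $\chi_2$,
$$\mathrm{diam}_d(L_b)\ge\mathrm{diam}_d(\phi^*)\frac{|L_b|}{|\phi^*|}\ge\underline w.$$

*Wrong decisions.* By (8), every tree now satisfies
$$\Gamma_b\le4\eta-\Phi(\underline w)\,\mathbb I\{F_b\}+3\,\mathbb I\{\text{tree }b\text{ is atypical}\}.$$
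The number of events $F_b$ that occur is binomial with parameters $B$ and $q$. By (6), it exceeds $Bq/2$, and so is at least $Bf$, with probability at least $\frac18\min\{1,Bq\}$. If $\Omega$ also holds, then $\bar\Gamma\le-6\eta+3/n<0$.

Lemma 6 implies $q\gtrsim1/n$, so the failure probability of $\Omega$ is negligible. Integrating over $\mathcal A$ gives
$$R_n\gtrsim|\mathcal W|w\cdot w^2f^2\min\{1,Bq\}.$$
Considering $Bq\ge1$ and $Bq<1$ separately yields (10).

**The case $p_s=0$.** If $k\ge(\ln n)^{\chi_1}$, then $\tau_n\le Ck/n$ and $\epsilon_n\to0$. Let $\mathbf x\in\mathcal G$ satisfy $0<g(x_d)\le\eta$, where $\eta\le\Phi(1)/5$ is a constant.

Every relevant draw meets $J\setminus\{d\}$. By Lemma 5, a typical tree makes no split on $d$ along the path to $\mathbf x$ until the volume is below $\tau_n$. By (4), $\mathrm{diam}_d(L_b)\ge c'$ for a constant $c'\le1$ independent of $\eta$.

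Take $\eta=\Phi(c')/5$. Then (8) gives $\Gamma_b\le-\eta$ for all typical trees, so $\bar\Gamma<0$ on $\Omega$. These points $\mathbf x$ form a fixed set of positive measure on which $g(x_d)>0$. Hence $R_n\ge c$. ∎
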